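\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{invariant}{Invariant}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\def\calH{\mathcal{H}}
\def\calG{\mathcal{G}}
\def\err{\mathrm{err}}
\def\sign{\mathrm{sign}}
\def\poly{\mathrm{poly}}
\def\polylog{\mathrm{polylog}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Near-Optimal Label Complexity in Polynomial Time for\\ High-Dimensional Active Learning from Weak and Strong Labelers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agnostic active learner must come within $\epsilon$ of the error $\nu$ of the best classifier in a class, and pays for every label it requests from an oracle. For linear classifiers in $d$ dimensions, about $d\nu^2/\epsilon^2$ labels are needed. The algorithms known to attain this bound rely on empirical risk minimization and are not efficient.

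We show that in high dimension efficiency costs almost no labels, if the learner may choose its query points. Under the Gaussian distribution or the uniform distribution on the ball, with arbitrary labels, our algorithm reaches error $\nu+\epsilon$ in polynomial time. It makes $\tilde O(d(1+\nu^2/\epsilon^2))$ oracle queries, plus a term that is polynomial in $\nu/\epsilon$ and independent of $d$. A weak labeler with error $\mu\in[\epsilon,\nu]$ lowers the first term to $\tilde O(d\nu\mu/\epsilon^2)$, and we prove a matching lower bound. For Gaussian inputs we also combine many weak labelers with unknown regions of expertise, at a lower order overhead. The main tool applies to any noise-stable, rotation-invariant class of classifiers that depend on $r$ directions: $\tilde O(dr/\epsilon^2)$ queries reduce the agnostic problem to $\tilde O(r/\epsilon^2)$ dimensions.
\end{abstract}

\section{Introduction}

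An agnostic active learner looks for a classifier whose error is within $\epsilon$ of $\nu$, the smallest error in a hypothesis class, while requesting few labels from an expensive oracle. For homogeneous linear classifiers under a spherically symmetric distribution on $\R^d$, the statistical side of this problem is understood. About $d\kappa^2$ labels suffice, where $\kappa=1+\nu/\epsilon$~\cite{ZC14}. Zhang and Chaudhuri~\cite{ZC15} showed how a cheap weak labeler can take over part of the oracle's work. They asked whether several labelers, each expert on a different region, can also be combined consistently.

These guarantees rest on empirical risk minimization, which is intractable even for linear classifiers. Efficient active learners use $\tilde O(d)$ labels but only reach error $O(\nu)+\epsilon$~\cite{ABL17,S21}, so they are not statistically consistent. Under standard lattice assumptions, no polynomial time learner that labels only a random pool can reach $\nu+\epsilon$~\cite{DKR23,T23,HJ26}. What remains is the learner that chooses its own query points. Can it be consistent and efficient while using no more labels than an inefficient one?

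This work gives a positive answer in high dimension. Our algorithm runs in polynomial time, makes no assumption on the labels, and uses
\[
\tilde O(d\kappa^2)+\poly(\kappa)
\]
oracle queries. Weak labelers lower the first term to $\tilde O(d\nu\mu/\epsilon^2)$, up to an overhead of lower order. Here $\mu$ is the error that remains after the best assignment of regions of expertise. We show that no learner can improve these leading terms by more than logarithmic factors, whatever its running time.

A natural approach is to smooth the oracle's labels, estimate gradients of the result, and keep their principal components~\cite{DKKTZ24}. The difficulty is that a sharp decision boundary survives only very slight smoothing, and slight perturbations reveal little per query. Our first key observation is that the smoothing should be {\em stretched}. We freeze the directions found so far, double the variance of the perturbation in the others, and repeat. In every epoch it then suffices to know the gradient covariance down to eigenvalues of order $\epsilon^2$, however fine the current scale is. Our second key observation is that this accuracy does not require any single gradient to be estimated well. A matrix of $d$ very crude estimates suffices, and a weak labeler can supply most of their labels without introducing bias.

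The resulting dimension reduction is our main technical result. It holds for general classifiers that depend on few directions, and its cost grows only polylogarithmically with their noise sensitivity. Once the dimension no longer depends on $d$, we can afford a learner that is fast but wasteful with labels. This is the source of the additive term. Its degree is large, so the polynomial time bound is near-optimal only when $\kappa\le d^{c}$ for a small constant $c>0$. A proper variant has no additive term, and its running time is exponential only in $\kappa$.

\paragraph{Related Work.} The closest algorithmic work is that of Diakonikolas, Kane, Kontonis, Tzamos and Zarifis~\cite{DKKTZ24}, who introduced gradient-based dimension reduction for agnostic learning with queries. They use a single smoothing scale, make $\poly(d/\epsilon)$ queries, and learn halfspaces in time $\poly(d)2^{\poly(1/\epsilon)}$. They also give evidence that proper learning is not possible in time $\poly(d/\epsilon)$. Stretching neighborhoods away from an estimated index space goes back to work on semiparametric regression~\cite{HJPS01}, where the regression function is assumed to follow the model. Our labels are arbitrary, and the analysis is different.

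Weak labelers were studied theoretically in~\cite{UBS12,ZC15}, and multiple teachers under a parametric label model in~\cite{DGS12}. Correcting cheap labels by a small sample of expensive ones is a standard variance reduction, used for instance in~\cite{C22,A23}. Hanneke~\cite{H25} showed that the leading term $d\nu^2/\epsilon^2$ is attainable for every class of VC dimension $d$, without a bound on running time.

Our remaining subroutines adapt known ideas. Localization to a band follows~\cite{BBZ07,ABL17,DKM24}, and running an improper learner inside the band follows Daniely~\cite{D15}. The low-dimensional learner uses the sweep that learns matrix product states~\cite{C10}, in the agnostic form of Bakshi et al.~\cite{B25}; see also~\cite{O11}. We implement the sweep with the paired queries of~\cite{KM93}. The behavior of halfspaces across a split of the coordinates was used for noise-free query learning in~\cite{GKM10}. Our boosting step follows~\cite{F10,G23}.

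\section{Preliminaries}

\paragraph{The Model.} Examples come from $U=N(0,I_d)$; the unit ball is treated in Section~\ref{sec:disc}. There is an oracle $O$ and there are $K\ge0$ weak labelers $W_1,\dots,W_K$. Each is an arbitrary conditional distribution of a label in $\{-1,1\}$ given $x$, possibly deterministic. Answers are independent given the query points. The learner may query any labeler at {\em any point of its choice}. This is more than the algorithm of~\cite{ZC15} needs, and the hardness results above show that some extra power is necessary. The output classifier has no access to the labelers.

Let $\err(h)=\P(h(x)\ne y_O)$. Let $\calH$ consist of the classifiers $h_w(x)=\sign(w\cdot x)$ with $|w|=1$. We write $h^*=h_{w^*}$ for a best one, $\nu=\err(h^*)$ and $\kappa=1+\nu/\epsilon$. Given $\epsilon,\delta\in(0,1/2]$, the goal is error at most $\nu+\epsilon$ with probability at least $1-\delta$.

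The error of a single weak labeler is $\mu_W=\P(y_W\ne y_O)$. For several labelers with labels $y_1,\dots,y_K$, we define
\begin{equation}\label{eq:mu}
\mu=\inf_{R_1,\dots,R_K}\Big[\P\big(x\notin\textstyle\bigcup_aR_a\big)+\sum_a\P(x\in R_a,\ y_a\ne y_O)\Big].
\end{equation}
The regions $R_a$ range over closed affine halfspaces, including $\emptyset$ and $\R^d$. Outside its region a labeler may behave in any way. The learner is told neither the regions nor $\nu$, $\mu$ or $\mu_W$.

\paragraph{Background on Localization.} Suppose that $w$ is within angle $O(\nu+\epsilon)$ of $w^*$. Then almost all disagreement between $h_w$ and $h^*$ lies in a thin band around the boundary of $h_w$. Conditioned on this band, an example consists of a truncated Gaussian coordinate $\xi$ along $w$ and an independent standard Gaussian vector. Our subroutines therefore work with pairs $(\xi,x)$, where $x$ is standard Gaussian and $\xi$ is an independent side coordinate, which may be absent. Inside a subroutine, $d$ denotes the dimension of $x$.

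\paragraph{More Definitions and Notation.} Inner products and norms of functions are taken in $L^2$ of the current example distribution. For a subspace $V$, we write $x_V$ for the projection of $x$ on $V$, and $\E_Vg=\E[g\mid\xi,x_V]$.

For $\Gamma\ge2$, call $g(\xi,x)\in[-1,1]$ {\em $(r,\Gamma)$-regular} if it depends on $x$ only through a subspace of dimension at most $r$, and
\[
\E\big(g(\xi,x)-g(\xi,e^{-t}x+\sqrt{1-e^{-2t}}\,z)\big)^2\le\Gamma\sqrt t\qquad\text{for all }t>0,
\]
where $z$ is an independent standard Gaussian. Any Boolean function of $r$ affine halfspaces is $(r,2r)$-regular (Fact~\ref{fact:geom}).

The letters $c$ and $C$ denote small and large absolute constants. The notation $\tilde O$ hides factors polylogarithmic in $d,r,K,\Gamma,1/\epsilon,1/\delta$. In a dimension or an exponent, the hidden factors do not involve $d$. Running times count operations on real numbers, with Gaussian sampling, quantiles and eigendecomposition as polynomial time primitives.

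\section{Algorithm}

The algorithm localizes to a band, reduces the dimension inside the band, and solves the low-dimensional problem. In high dimension the second step dominates the label cost, and this is where the weak labelers are used.

\paragraph{Key Idea 1: Stretched Perturbations.} Let $f$ be the conditional mean of the oracle's label. In epoch $j$ we have a subspace $S_j$ of directions not yet selected, and a noise level $t_j$. With $z$ a standard Gaussian in $S_j$, define
\begin{equation}\label{eq:u}
u_j(\xi,x)=\E_z\Big[z\,f\big(\xi,\ x_{S_j^\perp}+e^{-t_j}x_{S_j}+\sqrt{1-e^{-2t_j}}\,z\big)\Big],\qquad M_j=\E[u_ju_j^\top].
\end{equation}
Bessel's inequality gives $|u_j|\le1$, so $M_j$ has few large eigenvalues. We remove the corresponding directions from $S_j$ and double $t_j$. Consider a component of a competing classifier whose Hermite degree in $S_j$ is at most $1/t_j$. Either its degree in $S_{j+1}$ is at most $1/t_{j+1}$, and we pass it on to the next epoch, or it is nearly orthogonal to $f$. After logarithmically many epochs, only degree zero remains.

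\paragraph{Key Idea 2: Many Crude Gradients.} We estimate $u_j$ at $d$ random anchor points, with about $r/\epsilon^2$ queries each. The error of one estimate may be far longer than $u_j$ itself. But the errors are independent, and the normalized matrix that they form has small spectral norm. With a weak labeler, we write $y_O=y_W+(y_O-y_W)$ and estimate the two contributions separately. Only the second needs the oracle, and we give each anchor a budget proportional to its local rate of disagreement.

\paragraph{Main Algorithm.} Algorithm~\ref{alg:main} puts the steps together, and Algorithm~\ref{alg:reduce} is the dimension reduction.

\begin{algorithm}[H]
\caption{Efficient Active Learning from Weak and Strong Labelers}\label{alg:main}
\begin{algorithmic}[1]
\State Localize (Lemma~\ref{lem:local}) to get a unit vector $w$ and a bound $s$ on its angle to $w^*$.
\State Let $B=\{x:|w\cdot x|\le s\sqrt{2\ln(s/\epsilon)}\}$ and $\epsilon'=\epsilon/(16\,U(B))$. Condition $U$ on $B$.
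\State If $K=1$, let $W=W_1$. If $K\ge2$, run Algorithms~\ref{alg:reduce} and~\ref{alg:select} on the losses $\one(y_a\ne y_O)$, with accuracy $(\epsilon'^2/K)^{1/3}$, to get a rule $\pi$. Let $W$ answer at $x$ by querying $W_{\pi(x)}$.
\State Run Algorithm~\ref{alg:reduce} on $O$, with weak labeler $W$ (if any) and accuracy $\epsilon'$, to get $V$.
\State Run Algorithm~\ref{alg:select} on $V$, with options $a=\pm1$, losses $\one(a\ne y_O)$ and accuracy $\epsilon'$.
\State \Return the classifier $\hat h$ that follows the rule from line 5 on $B$ and equals $h_w$ outside $B$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Dimension Reduction (Algorithm~\ref{alg:main} uses $r=1$ and $\Gamma=2$)}\label{alg:reduce}
\begin{algorithmic}[1]
\State Input: $r,\Gamma,\epsilon,\delta$, and a labeler that returns $k\ge1$ outputs in $[-1,1]$ per query. If $k=1$ and the output is binary, a weak labeler may also be given.
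\State Let $\Lambda=\log_2\Gamma$, \ $J=\lceil\log_2(256\Gamma^2/\epsilon^4)\rceil$, \ $t_j=2^{j-J}$, and
\[
\lambda_j=\frac{c\,\epsilon^2}{r\Lambda}\max\{1,(\Gamma^2t_j)^{-1/4}\},\qquad D=\frac{Cr\Lambda^2}{\epsilon^2}\ln\frac{kr\Lambda}{\epsilon\delta}.
\]
\State If $d\le D$, \Return $\R^d$. Otherwise let $S_0=\R^d$.
\For{$j=0,1,\dots,J$}
\State Draw $d$ independent anchors $(\xi_i,x_i)$.
\State For each output, form a matrix $\hat Y$ whose $i$th row estimates $u_j(\xi_i,x_i)/\sqrt d$ (Lemma~\ref{lem:est}).
\State Let $S_{j+1}$ be the orthogonal complement, within $S_j$, of all right singular vectors of these matrices with singular value above $\sqrt{\lambda_j}/5$.
\EndFor
\State \Return $V=S_{J+1}^\perp$.
\end{algorithmic}
\end{algorithm}

\paragraph{Selecting a Labeler or a Label.} Choosing which weak labeler to trust and choosing which label to output are the same problem. There are $k$ options, one oracle query reveals all their losses, and we compete with rules that assign halfspaces to options. Algorithm~\ref{alg:select} solves this problem without finding the halfspaces. It maintains predictions of the losses, and corrects them until no halfspace can detect a bias.

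\begin{algorithm}[H]
\caption{Selection in Low Dimension}\label{alg:select}
\begin{algorithmic}[1]
\State Input: a subspace $V$, accuracy $\alpha$, and query access to $k$ losses in $[0,1]$.
\State Divide each of the $n$ coordinates of $(\xi,x_V)$ into $q=\lceil n/\alpha\rceil$ intervals of equal probability. Let $F_a:[q]^n\to[0,1]$ denote the mean loss of option $a$ on each cell.
\State Set $p_1=\dots=p_k=0$. Throughout, $\pi=\arg\min_ap_a$, with ties broken by index.
\Repeat
\State For each $a$, apply Lemma~\ref{lem:sweep} to $F_a-p_a$. It may propose a correction $\psi$.
\State For each $a$, estimate $\ip{F_a-p_a}{\one(\pi=a)}$ to within $\alpha/4$. If the estimate is at least $3\alpha/4$, propose $\psi=\frac\alpha2\one(\pi=a)$.
\State Take one proposal, if there is any. Add $\psi$ to its $p_a$ and clip the result to $[0,1]$.
\Until{there is no proposal}
\State \Return $\pi$.
\end{algorithmic}
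\end{algorithm}

\section{Performance Guarantees}

We begin with the general reduction. In all upper bounds, the accuracy and resource guarantees hold together with probability at least $1-\delta$.

\begin{theorem}[Dimension Reduction]\label{thm:reduce}
Let $\calG$ be a class of $(r,\Gamma)$-regular classifiers that is closed under orthogonal transformations of $x$, and let $O$ be arbitrary. In polynomial time one can find a subspace $V^+$ of dimension $\tilde O(r/\epsilon^2)$ with the following property. For every $g\in\calG$, some $g'\in\calG$ depends on $x$ only through $V^+$ and has $|\err(g')-\err(g)|\le\epsilon$. The number of queries to $O$ is
\[
O\Big(\frac{dr\log^2\Gamma}{\epsilon^2}\Big)\ \text{ with no weak labeler},\qquad
\tilde O\Big(\frac{dr\mu_W}{\epsilon^2}+\frac{d\sqrt r}{\epsilon}\Big)\ \text{ with a weak labeler }W.
\]
\end{theorem}

\paragraph{Consistency.} The quality of the weak labelers affects only the cost of Algorithm~\ref{alg:main}.

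\begin{theorem}[Consistency]\label{thm:cons}
For arbitrary $O,W_1,\dots,W_K$, Algorithm~\ref{alg:main} outputs $\hat h$ with $\err(\hat h)\le\nu+\epsilon$. Its running time, including all weak queries, is $\poly(d,K,1/\epsilon,\ln(1/\delta))$. The same bound holds for evaluating $\hat h$.
\end{theorem}

\paragraph{Label Complexity.} Our main result counts the queries to the oracle.

\begin{theorem}[Label Complexity]\label{thm:labels}
Algorithm~\ref{alg:main} makes at most $\tilde O(m)+\poly(K+\kappa+\ln\frac1\delta)$ queries to $O$, where:
\begin{enumerate}
\item with no weak labeler, $m=d\kappa^2$;
\item with one weak labeler, $m=d\kappa\min(\mu_W,\nu)/\epsilon+d\kappa$;
\item with $K\ge2$ weak labelers, $m=d\kappa\min(\mu,\nu)/\epsilon+dK^{2/3}\kappa^{4/3}$.
\end{enumerate}
\end{theorem}

The next theorem shows that the leading terms are nearly tight. It allows improper learners, unlimited computation, and any finite budget of weak queries.

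\begin{theorem}[Lower Bound]\label{thm:lower}
Let $d\ge C$. Consider a learner that reaches excess error $\epsilon$ with probability at least $2/3$, using at most $Q$ queries to $O$.
\begin{enumerate}
\item If it does so for every $O$ without a weak labeler, and $\epsilon\le1/8$, then $Q\ge cd/\epsilon^2$.
\item Let $C\epsilon\le\bar\nu\le1/2$ and $C\epsilon\sqrt{\ln(\bar\nu/\epsilon)}\le\bar\mu\le\bar\nu$. If it does so for every pair $(O,W)$ with $\nu\le\bar\nu$ and $\mu_W\le\bar\mu$, then
\[
Q\ge\frac{c\,d\,\bar\nu\bar\mu}{\epsilon^2\ln(\bar\nu/\epsilon)}.
\]
\end{enumerate}
\end{theorem}

Item 2 with $\bar\mu=\bar\nu$ covers learners without weak labelers. It also covers $K\ge2$, since $\mu\le\mu_{W_1}$.

\subsection{Discussion}\label{sec:disc}

The last term in item 3 of Theorem~\ref{thm:labels} is the overhead for not knowing the regions of expertise. It is sublinear in $K$, and it grows as $\epsilon^{-4/3}$ while the leading term grows as $\epsilon^{-2}$. For halfspace regions and Gaussian inputs, this answers the question of~\cite{ZC15} on multiple labelers. The same subroutines give three further results.

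\begin{corollary}\label{cor:more}
\begin{enumerate}
\item Affine halfspaces are agnostically learnable in polynomial time with $O(d/\epsilon^2)+\poly(1/\epsilon,\ln\frac1\delta)$ queries. The first term is optimal up to a constant factor.
\item In items 1 and 2 of Theorem~\ref{thm:labels}, a classifier {\em in $\calH$} with error at most $\nu+\epsilon$ can be found with $\tilde O(m)$ queries to $O$, in time $\poly(d,1/\epsilon)\,2^{\kappa^2\polylog(\kappa/\delta)}$.
\item Intersections of $r$ affine halfspaces are properly agnostically learnable with $\tilde O(dr/\epsilon^2)$ queries, in time $\poly(d)\,2^{\tilde O(r^2/\epsilon^2)}$.
\end{enumerate}
\end{corollary}

We do not obtain fully polynomial time and $\tilde O(m)$ labels together when $d$ is small. Appendix~\ref{sec:lowdeg} gives limited evidence that this is impossible. It exhibits oracles for which, in the low-degree model, non-adaptive learners need almost $\epsilon^{-4}$ queries, although $d/\epsilon^2$ is close to $\epsilon^{-2}$.

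\paragraph{Case Study: Linear Classification on the Unit Ball.} Let $\Psi$ be the distribution function of $|x|$ under $U$. The bijection $x\mapsto\Psi(|x|)^{1/d}x/|x|$ takes $U$ to the uniform distribution on the ball and preserves every $h_w$. So our results for $\calH$ with at most one weak labeler hold on the ball.

The example in~\cite{ZC15} assumes that $W$ and $O$ differ only inside the positive region, of mass $\beta$, of some difference classifier. Its label bound is
\[
\tilde O\big(d\max(\beta/\nu,1)\,\kappa^2+d^{3/2}\kappa\big).
\]
In that example $\mu_W\le\beta$, so our $m$ is at most $d\kappa(1+\min(\beta,\nu)/\epsilon)$. This keeps improving when $\beta$ falls below $\nu$, and it requires no difference class.

\paragraph{Conclusion.} With chosen queries, the dependence of agnostic active learning on the dimension can be removed in polynomial time at nearly the statistically optimal cost, and weak labelers can bear most of that cost. Two questions remain. What is the best additive term for a polynomial time learner, and is it $\kappa^4$? Does a reduction with the same cost exist for log-concave distributions? Our proof uses commutation properties that are special to the Gaussian.

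\begin{thebibliography}{99}\small
\bibitem{A23} A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan, and T. Zrnic. Prediction-powered inference. {\em Science}, 2023.
\bibitem{ABL17} P. Awasthi, M.-F. Balcan, and P. Long. The power of localization for efficiently learning linear separators with noise. {\em JACM}, 2017.
\bibitem{B25} A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, and E. Tang. Learning the closest product state. arXiv:2411.04283.
\bibitem{BBZ07} M.-F. Balcan, A. Broder, and T. Zhang. Margin based active learning. {\em COLT}, 2007.
\bibitem{C22} Y. Chen et al. Improved adaptive algorithm for scalable active learning with weak labeler. arXiv:2211.02233.
\bibitem{C10} M. Cramer et al. Efficient quantum state tomography. {\em Nature Communications}, 2010.
\bibitem{D15} A. Daniely. A PTAS for agnostically learning halfspaces. {\em COLT}, 2015.
\bibitem{DGS12} O. Dekel, C. Gentile, and K. Sridharan. Selective sampling and active learning from single and multiple teachers. {\em JMLR}, 2012.
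\bibitem{DKKTZ24} I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, and N. Zarifis. Agnostically learning multi-index models with queries. {\em FOCS}, 2024.
\bibitem{DKM24} I. Diakonikolas, D. Kane, and M. Ma. Active learning of general halfspaces: label queries vs membership queries. {\em NeurIPS}, 2024.
\bibitem{DKR23} I. Diakonikolas, D. Kane, and L. Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. {\em ICML}, 2023.
\bibitem{F10} V. Feldman. Distribution-specific agnostic boosting. {\em ICS}, 2010.
\bibitem{G23} P. Gopalan, L. Hu, M. Kim, O. Reingold, and U. Wieder. Loss minimization through the lens of outcome indistinguishability. {\em ITCS}, 2023.
\bibitem{GKM10} P. Gopalan, A. Klivans, and R. Meka. Polynomial-time approximation schemes for knapsack and related counting problems using branching programs. arXiv:1008.3187.
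\bibitem{H25} S. Hanneke. Agnostic active learning is always better than passive learning. {\em NeurIPS}, 2025.
\bibitem{HJPS01} M. Hristache, A. Juditsky, J. Polzehl, and V. Spokoiny. Structure adaptive approach for dimension reduction. {\em Annals of Statistics}, 2001.
\bibitem{HJ26} J. Huang and B. Juba. Near-optimal cryptographic hardness of learning with homogeneous halfspaces under Gaussian marginals. arXiv:2604.26446.
\bibitem{KWB19} D. Kunisky, A. Wein, and A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.
\bibitem{KM93} E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. {\em SIAM J. Comput.}, 1993.
\bibitem{O11} I. Oseledets. Tensor-train decomposition. {\em SIAM J. Sci. Comput.}, 2011.
\bibitem{S21} J. Shen. On the power of localized Perceptron for label-optimal learning of halfspaces with adversarial noise. {\em ICML}, 2021.
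\bibitem{T23} S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. {\em COLT}, 2023.
\bibitem{T12} J. Tropp. User-friendly tail bounds for sums of random matrices. {\em Found. Comput. Math.}, 2012.
\bibitem{UBS12} R. Urner, S. Ben-David, and O. Shamir. Learning from weak teachers. {\em AISTATS}, 2012.
\bibitem{V18} R. Vershynin. {\em High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{ZC14} C. Zhang and K. Chaudhuri. Beyond disagreement-based agnostic active learning. {\em NIPS}, 2014.
\bibitem{ZC15} C. Zhang and K. Chaudhuri. Active learning from weak and strong labelers. {\em NIPS}, 2015.
\end{thebibliography}

\appendix

\section{Notation}

\paragraph{Hermite Degrees.} Given a subspace $S$, take an orthonormal basis of $\R^d$ that contains a basis of $S$. Expand a function of $(\xi,x)$ in products of Hermite polynomials of these coordinates, with coefficients depending on $\xi$. The operator $N_S$ multiplies each product by its total degree in the coordinates of $S$. It does not depend on the choice of basis. We write $N=N_{\R^d}$, and $\one[N_S\le a]$ for the projection on degrees at most $a$. The following properties are standard.
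\begin{itemize}
\item[(H1)] If one orthonormal basis contains a basis of each of several subspaces, their operators are simultaneously diagonal. For $S\perp S'$ we have $N_{S\oplus S'}=N_S+N_{S'}$. Also $\one[N_S=0]=\E_{S^\perp}$.
\item[(H2)] $\|\nabla_Sg\|^2=\ip g{N_Sg}$, where $\nabla_S$ is the gradient along $S$.
\item[(H3)] $e^{-tN_S}g(\xi,x)=\E_z\,g(\xi,x_{S^\perp}+e^{-t}x_S+\sqrt{1-e^{-2t}}z)$, where $z$ is a standard Gaussian in $S$.
\end{itemize}
By (H3), an $(r,\Gamma)$-regular $g$ has $2\ip g{(1-e^{-tN})g}\le\Gamma\sqrt t$. Since $2(1-e^{-1})\ge1$, it follows that
\begin{equation}\label{eq:tail}
\|\one[N>1/t]\,g\|^2\le\Gamma\sqrt t\qquad\text{for all }t>0.
\end{equation}

\begin{fact}\label{fact:geom}
(a) Every $[-1,1]$-valued function of $r$ affine halfspaces in $(\xi,x)$ is $(r,2r)$-regular.\\
(b) If unit vectors $w,w'$ make angle $\theta$, then $\P(h_w\ne h_{w'})=\theta/\pi$ and $\P(h_w\ne h_{w'},\,|w\cdot x|>\theta\rho)\le\frac\theta\pi e^{-\rho^2/2}$.
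\end{fact}
\begin{proof}
(a) The curve $\phi\mapsto x\cos\phi+z\sin\phi$ is stationary and crosses a hyperplane at most twice per period. So it crosses during $[0,\phi]$ with probability at most $\phi/\pi$. Take $\phi=\arccos e^{-t}\le\sqrt{2t}$, and note that $4r\sqrt{2t}/\pi\le2r\sqrt t$.

(b) Use polar coordinates in a plane containing $w$ and $w'$. Disagreement depends only on the angle, and it implies that $|w\cdot x|$ is at most $\theta$ times the radius. The radius is independent of the angle and exceeds $\rho$ with probability $e^{-\rho^2/2}$.
\end{proof}

\paragraph{Concentration Inequalities.} We use the following bounds~\cite{V18,T12}.
\begin{itemize}
\item[(C1)] Let $z$ be standard Gaussian and $|y|\le1$, with any dependence between them. The centered average of $m$ independent copies of $yz$ is $O(1/\sqrt m)$-sub-Gaussian in every direction. If all unit marginals of a vector in $\R^d$ are $\sigma$-sub-Gaussian, its norm is $O(\sigma\sqrt{d+\ln(1/\delta)})$ with probability $1-\delta$. The same holds for the spectral norm of a $d\times d$ matrix $X$ if $a^\top Xv$ is $\sigma$-sub-Gaussian for all unit $a,v$.
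\item[(C2)] (Matrix Chernoff.) The average of $n$ i.i.d.\ positive semidefinite $d\times d$ matrices, with mean $I$ and norm at most $L$, dominates $I/2$ except with probability $de^{-n/(8L)}$.
\item[(C3)] (Matrix Bernstein.) Let $X_i$ be independent centered $d\times d$ matrices with $\|X_i\|\le L$. Suppose $\sum\E X_iX_i^\top$ and $\sum\E X_i^\top X_i$ have norm at most $\sigma^2$. With probability $1-\delta$, $\|\sum X_i\|=O(\sigma\sqrt{\ln(2d/\delta)}+L\ln(2d/\delta))$.
\end{itemize}

\section{Proof Outline and Main Lemmas}

When $d>D$, Algorithm~\ref{alg:reduce} maintains two invariants in every epoch $j$.

\begin{invariant}[Small Remaining Gradients]\label{inv:small}
For each of the $k$ outputs, $v^\top M_jv\le\lambda_j$ for all unit $v\in S_{j+1}$.
\end{invariant}
\begin{invariant}[Few Selected Directions]\label{inv:few}
$\dim S_j-\dim S_{j+1}\le100k/\lambda_j$.
\end{invariant}

We first show that Invariant~\ref{inv:small} makes the discarded directions irrelevant. We then show that both invariants can be maintained with few queries. The last two ingredients are selection and localization.

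At most $2\Lambda+1\le3\Lambda$ indices $j\le J$ have $\Gamma^2t_j\ge1$. Over the other indices $1/\lambda_j$ is geometric. Hence
\begin{equation}\label{eq:sum}
\sum_{j=0}^J1/\lambda_j=O(r\Lambda^2/\epsilon^2).
\end{equation}
Also $\lambda_j\le5c\epsilon\le1$ for all $j$.

\subsection{Discarding Directions}

\begin{lemma}\label{lem:discard}
Suppose Invariant~\ref{inv:small} holds in all epochs, and let $f$ be the conditional mean of one output. Then $|\ip f{g-\E_Vg}|\le\epsilon$ for every $(r,\Gamma)$-regular $g$.
\end{lemma}
\begin{proof}
The subspaces $S_j$ are nested. By (H1), the projections $A_j=\one[N_{S_j}\le1/t_j]$, for $0\le j\le J+1$, commute. Since $t_{J+1}=2$, we have $A_{J+1}=\E_V$. Put $A=A_0A_1\cdots A_{J+1}$. We claim that
\begin{equation}\label{eq:claim}
|\ip f{g-Ag}|\le\epsilon/2
\end{equation}
whenever $\|g\|\le1$, $g$ satisfies~\eqref{eq:tail}, and $g$ depends on $x$ only through a subspace $E$ of dimension at most $r$.

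The claim implies the lemma. Indeed, $\E_Vg$ depends on $x$ only through the projection of $E$ on $V$. It satisfies~\eqref{eq:tail} because $\E_V$ is a projection that commutes with $N$. So~\eqref{eq:claim} applies to both $g$ and $\E_Vg$, and $A\E_Vg=Ag$.

To prove the claim, use the orthogonal decomposition
\[
g-Ag=(I-A_0)g+\sum_{j=0}^Jg_j,\qquad g_j=A_0\cdots A_j(I-A_{j+1})g.
\]
Since $N_{S_{j+1}}\le N$, the bound~\eqref{eq:tail} gives
\begin{equation}\label{eq:gj}
\|(I-A_0)g\|\le\epsilon/4,\qquad\|g_j\|\le(2\Gamma^2t_j)^{1/4},\qquad\sum_j\|g_j\|^2\le1.
\end{equation}

Fix $j$, and let $E'$ be the projection of $E$ on $S_{j+1}$. The orthogonal complement $E''$ of $E'$ in $S_{j+1}$ is orthogonal to $E$, so $N_{E''}g=0$. As $N_{S_{j+1}}=N_{E'}+N_{E''}$, we get
\[
(I-A_{j+1})g=\one[N_{E'}>1/(2t_j)]\,g.
\]
The operator $N_{E'}$ commutes with $A_0,\dots,A_j$, because $E'\subseteq S_j$. Therefore $g_j$ lies in the range of the projection
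\[
\Pi=\one[N_{S_j}\le1/t_j]\ \one[N_{E'}>1/(2t_j)].
\]

We now show that $f$ has little mass in this range. By (H3) and Gaussian integration by parts in~\eqref{eq:u},
\[
u_j=\sqrt{e^{2t_j}-1}\ \nabla_{S_j}e^{-t_jN_{S_j}}f.
\]
Sum Invariant~\ref{inv:small} over an orthonormal basis of $E'$ and apply (H2):
\[
r\lambda_j\ \ge\ (e^{2t_j}-1)\,\ip f{N_{E'}e^{-2t_jN_{S_j}}f}\ \ge\ 2t_j\cdot\frac1{2t_j}\cdot e^{-2}\,\|\Pi f\|^2.
\]
The scale $t_j$ cancels, and we obtain $|\ip f{g_j}|\le e\sqrt{r\lambda_j}\,\|g_j\|$.

It remains to sum over $j$ using~\eqref{eq:gj}. By Cauchy--Schwarz, the at most $3\Lambda$ indices with $\Gamma^2t_j\ge1$ contribute at most $e\sqrt{3c}\,\epsilon$. Each other index contributes at most $2^{1/4}e\sqrt c\,\epsilon\,(\Gamma^2t_j)^{1/8}$, and these terms sum to $O(\sqrt c\,\epsilon)$. For small enough $c$ the total is at most $\epsilon/4$, which proves~\eqref{eq:claim}.
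\end{proof}

\subsection{Estimating the Gradient Matrix}

Fix an epoch and an output. Write $\lambda=\lambda_j$ and $\delta'=\delta/(2k(J+1))$. Since $d>D$, a large enough constant in $D$ ensures
\begin{equation}\label{eq:dlarge}
d\ge24\lambda^{-1}\ln(d/\delta').
\end{equation}
Let $Y$ be the matrix with rows $u_j(\xi_i,x_i)/\sqrt d$, so that $\|Y\|_F\le1$. A {\em probe} at an anchor draws a fresh $z$ and queries the point that appears in~\eqref{eq:u}. If the anchor is random, this point has the example distribution.

\begin{lemma}\label{lem:est}
With probability $1-\delta'$, one can compute $\hat Y$ with rows in $S_j$ and $\|\hat Y-Y\|\le\sqrt\lambda/10$, using either
\begin{enumerate}
\item $O(d/\lambda)$ oracle queries, which may be shared by all outputs; or
\item $\tilde O(d\mu_W/\lambda+d/\sqrt\lambda)$ oracle queries and $\tilde O(d/\lambda)$ weak queries.
\end{enumerate}
\end{lemma}
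\begin{proof}
(1) Condition on the anchors. At each one, average $yz$ over $m$ probes. By (C1) and the independence of the rows, $a^\top(\hat Y-Y)v$ is $O(1/\sqrt{md})$-sub-Gaussian for all unit $a,v$. By (C1) and~\eqref{eq:dlarge}, $\|\hat Y-Y\|=O(1/\sqrt m)$. Take $m=\lceil C/\lambda\rceil$.

(2) Write $Y=Y^W+Y^\Delta$, where the two terms are defined using the labels $y_W$ and $\Delta=y_O-y_W$. By the argument for (1), $O(d/\lambda)$ weak queries estimate $Y^W$ to within $\sqrt\lambda/25$.

Let $\ell=\ln(2d/(\lambda\delta'))$, and let $\mu_i$ be the probability that $\Delta\ne0$ in a probe at anchor $i$. By Chernoff bounds, $O(\ell/\sqrt\lambda)$ pilot probes per anchor give frequencies with $|\hat\mu_i-\mu_i|\le(\mu_i+\sqrt\lambda)/2$ for all $i$. Then $b_i=2\hat\mu_i+2\sqrt\lambda$ satisfies
\[
\mu_i+\sqrt\lambda\le b_i\le3(\mu_i+\sqrt\lambda).
\]
Condition on the anchors and on pilots for which this holds. At anchor $i$, make $m_i=\lceil C_1\ell^2b_i/\lambda\rceil$ fresh probes, and average the vectors $\zeta=\Delta\,z\,\one(|z|\le\rho)$. Here $\rho=C\sqrt{d\ell}$ is chosen so that $\P(|z|>\rho)\le10^{-4}\lambda$. By Bessel's inequality, truncation moves each mean by at most $\sqrt\lambda/50$. It therefore moves the matrix by at most $\sqrt\lambda/50$.

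The remaining error is a sum of independent matrices $X=e_i(\zeta-\E\zeta)^\top/(m_i\sqrt d)$, one per probe. Since $m_i\ge C_1\ell^2/\sqrt\lambda$,
\[
\|X\|\le\frac{4\rho}{m_i\sqrt d}=O\Big(\frac{\sqrt\lambda}{C_1\ell^{3/2}}\Big).
\]
For a unit vector $v$, splitting according to whether $(z\cdot v)^2\le C\ell$ gives
\[
\E(\zeta\cdot v)^2\le4C\ell\mu_i+4\,\E\big[(z\cdot v)^2\one((z\cdot v)^2>C\ell)\big]=O(\ell b_i).
\]
In particular $\E|\zeta|^2=O(d\ell b_i)$. The matrix $\sum\E XX^\top$ is diagonal with entries $O(\ell b_i/m_i)$, and $\sum\E X^\top X$ has norm at most $d^{-1}\sum_iO(\ell b_i/m_i)$. Both norms are $O(\lambda/(C_1\ell))$. For large $C_1$, (C3) bounds this error by $\sqrt\lambda/25$. The three errors add up to $\sqrt\lambda/10$.

Finally, the $\mu_i\in[0,1]$ are independent with mean $\mu_W$. By a Chernoff bound and~\eqref{eq:dlarge}, $\sum_i\mu_i=O(d\mu_W+d\lambda)$. This gives the stated bound on $\sum_im_i$. The constants can be chosen so that each of the four events we used fails with probability at most $\delta'/4$.
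\end{proof}

\begin{lemma}\label{lem:reduce}
With probability $1-\delta$, Algorithm~\ref{alg:reduce} returns $V$ with $\dim V\le kD$ such that the conclusion of Lemma~\ref{lem:discard} holds for all $k$ outputs. It runs in polynomial time, and its number of oracle queries is as in Theorem~\ref{thm:reduce}.
\end{lemma}
\begin{proof}
If $d\le D$ there is nothing to prove. Otherwise, fix an epoch and an output, and condition on the earlier epochs. Let $H=M_j+\frac\lambda2I$. The matrices $H^{-1/2}(u_ju_j^\top+\frac\lambda2I)H^{-1/2}$ at the anchors are i.i.d., with mean $I$ and norm at most $3/\lambda$. By (C2) and~\eqref{eq:dlarge}, with probability $1-\delta'$,
\[
M_j\preceq2Y^\top Y+\tfrac\lambda2I.
\]
Suppose that the event of Lemma~\ref{lem:est} also holds. A unit $v\in S_{j+1}$ has $|\hat Yv|\le\sqrt\lambda/5$, so $|Yv|\le0.3\sqrt\lambda$ and $v^\top M_jv\le0.68\lambda$. This is Invariant~\ref{inv:small}. By Weyl's inequality, each singular value of $\hat Y$ above $\sqrt\lambda/5$ corresponds to a singular value of $Y$ above $\sqrt\lambda/10$. There are at most $100/\lambda$ of these, since $\|Y\|_F\le1$. This gives Invariant~\ref{inv:few}.

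Take a union bound over epochs and outputs. The bounds on the dimension and on the queries follow from Lemma~\ref{lem:est} and~\eqref{eq:sum}.
\end{proof}

\subsection{Selection in Low Dimension}

Give $[q]^n$ the uniform distribution. An {\em additive threshold} is a function $g(z)=\one(\sum_i\phi_i(z_i)\ge0)$ with arbitrary $\phi_i:[q]\to\R$. The next lemma is a query version of the sweep in~\cite{C10,B25}.

\begin{lemma}\label{lem:sweep}
Suppose that a query at $z\in[q]^n$ returns an independent value in $[-1,1]$ with mean $F(z)$. There is an algorithm with running time $\poly(n,q,1/\alpha,\ln\frac1\delta)$ that, with probability $1-\delta$, does one of the following:
\begin{enumerate}
\item it reports correctly that $|\ip Fg|\le\alpha$ for all additive thresholds $g$;
\item it proposes a function $\psi$, computable in polynomial time, with $\|F-\psi\|^2\le\|F\|^2-3\alpha^2/64$.
\end{enumerate}
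\end{lemma}
\begin{proof}
Split $z=(a,b)$ after coordinate $i$, and view a function of $z$ as a kernel between $L^2([q]^i)$ and $L^2([q]^{n-i})$. Let $L=\lceil\log_2(2q^n)\rceil$. Replacing partial sums by their ranks, an additive threshold takes the form $g=1-\one(s(a)<s'(b))$, where $s(a)$ and $s'(b)$ are $L$-bit integers. Moreover,
\[
\one(s<s')=\sum_{l=0}^{L-1}\ \sum_{\omega\in\{0,1\}^l}\one(s\text{ begins with }\omega0)\,\one(s'\text{ begins with }\omega1).
\]
For fixed $l$ the events on each side are disjoint, so by Cauchy--Schwarz the inner sum has nuclear norm at most $1$. Thus $g$ has nuclear norm at most $L+1$ across every split.

Let $\tau=\alpha/(4n(L+1))$. We construct subspaces $T_i\subseteq T_{i-1}\otimes L^2([q])$ of dimension at most $\tau^{-2}$, starting from $T_0=\R$. Let $v_1,v_2,\dots$ be an orthonormal basis of $T_{i-1}\otimes L^2([q])$, which has dimension at most $q/\tau^2$. For independent $a,a'\in[q]^i$ and $b\in[q]^{n-i}$, define
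\[
G_{ll'}=\E\big[F(a,b)F(a',b)\,v_l(a)v_{l'}(a')\big].
\]
This matrix is positive semidefinite, with trace at most $\|F\|^2\le1$. Two queries give an unbiased estimate of $G_{ll'}$ with second moment at most $1$. Using medians of means, we can therefore compute a symmetric $\hat G$ with $\|\hat G-G\|\le\tau^2$ in polynomial time. Let $T_i$ be spanned by the eigenvectors of $\hat G$ with eigenvalue at least $2\tau^2$. By Weyl's inequality, $\dim T_i\le\tau^{-2}$.

Let $F_i$ be the projection of $F$ on $T_i\otimes L^2([q]^{n-i})$. The squared operator norm of $F_{i-1}-F_i$ across split $i$ equals the norm of $G$ compressed to the discarded eigenvectors. This is at most $3\tau^2$. By duality between the operator and nuclear norms, every additive threshold satisfies
\[
|\ip{F-F_n}g|\le\sum_{i=1}^n|\ip{F_{i-1}-F_i}g|\le\sqrt3\,\tau n(L+1)\le\alpha/2.
\]

The basis of $T_n$ can be evaluated at a point by $n$ matrix-vector products. Estimate the coefficients of $F$ in this basis, again by medians of means, to get $\psi\in T_n$ with $\|\psi-F_n\|\le\alpha/8$. If $\|\psi\|\le3\alpha/8$, then $\|F_n\|\le\alpha/2$ and the first alternative holds. Otherwise $\|F_n\|\ge\alpha/4$, and
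\[
\|F-\psi\|^2=\|F\|^2-\|F_n\|^2+\|F_n-\psi\|^2\le\|F\|^2-3\alpha^2/64.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:select}
Let $f_1,\dots,f_k$ be the mean losses. Suppose that $|\ip{f_a}{\one_R-\E_V\one_R}|\le\alpha$ for all $a$ and all affine halfspaces $R$. With probability $1-\delta$, Algorithm~\ref{alg:select} makes $\poly(n,k,1/\alpha,\ln\frac1\delta)$ queries, runs in polynomial time, and returns $\pi$ with
\[
\E f_\pi\le\P\big((\xi,x)\notin\textstyle\bigcup_aR_a\big)+\sum_a\ip{f_a}{\one_{R_a}}+4k\alpha
\]
for all affine halfspaces $R_1,\dots,R_k$.
\end{lemma}
\begin{proof}
A query to $F_a$ is simulated by drawing a fresh example conditioned on the cell. Suppose that all estimates and all calls of Lemma~\ref{lem:sweep} succeed. The potential $\sum_a\|F_a-p_a\|^2$ starts at $k$ or less. A proposal from line 5 lowers it by at least $3\alpha^2/64$. A proposal from line 6 has true correlation at least $\alpha/2$, and lowers it by at least $\alpha^2/4$. Clipping does not raise it. So there are $O(k/\alpha^2)$ iterations, among which we divide the failure probability. The functions $p_a$ are evaluated by replaying the updates.

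At termination, for every $a$ and every additive threshold $g$,
\[
|\ip{F_a-p_a}g|\le\alpha\qquad\text{and}\qquad\ip{F_a-p_a}{\one(\pi=a)}\le\alpha.
\]
Consider an affine halfspace in $(\xi,x_V)$. Replace its $n$ arguments, one at a time, by fixed representatives of their intervals. Each replacement changes its indicator with probability at most $1/q$, by monotonicity in that argument. So the indicator is within $n/q\le\alpha$ of an additive threshold in $L^1$, and its inner product with $f_a-p_a$ is at most $2\alpha$ in absolute value.

For any affine halfspace $R$, the function $\E_V\one_R$ is an average of such indicators. Also $\ip{p_a}{\one_R-\E_V\one_R}=0$. With the hypothesis, this gives $|\ip{f_a-p_a}{\one_R}|\le3\alpha$. Therefore
\[
\E f_\pi\le\E\min_ap_a+k\alpha\le\P\big((\xi,x)\notin\textstyle\bigcup_aR_a\big)+\sum_a\ip{p_a}{\one_{R_a}}+k\alpha,
\]
and replacing each $p_a$ by $f_a$ costs at most $3k\alpha$ in total.
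\end{proof}

\subsection{Localization with Unknown Noise}

\begin{lemma}\label{lem:local}
With $\tilde O(d)$ oracle queries and in polynomial time, one can find a unit vector $w$ and a number $s\ge50\epsilon$ such that, with probability $1-\delta$, $\angle(w,w^*)\le s=O(\nu+\epsilon)$.
\end{lemma}
\begin{proof}
Let $I=\lceil\log_2(1/\epsilon)\rceil$ and $s_i=2^{-i}$. Start with any unit vector $w_0$. For $0\le i<I$, let $L_i$ multiply the component along $w_i$ by $s_i$ and fix the other components. Query $O$ at $L_iz$ for $O(d+\ln(I/\delta))$ standard Gaussians $z$. Let $\hat v$ be the direction of the average of $yz$, and let $w_{i+1}$ be the direction of $L_i^{-1}\hat v$.

{\em The angle halves while the noise is small.} We claim that $\nu\le cs_i$ implies $\angle(w_{i+1},w^*)\le\arctan s_{i+1}$. The density of $L_iz$ is at most $1/s_i$ times that of $U$. Hence the label equals $\sign(v\cdot z)$ except with probability $c$, where $v$ is the direction of $L_iw^*$. By Bessel's inequality, $|\E[yz]-\sqrt{2/\pi}\,v|\le2\sqrt c$. For small $c$, (C1) gives $|\hat v-v|\le0.01$. This proves the claim for $i=0$.

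For $i\ge1$, write $v=(v_1,v_\perp)$ relative to $w_i$. By induction $|v_\perp|\le v_1$, so $v_1\ge0.7$ and $|\hat v_\perp/\hat v_1-v_\perp/v_1|\le0.03$. The vectors $w^*$ and $w_{i+1}$ are the directions of $w_i+s_iv_\perp/v_1$ and $w_i+s_i\hat v_\perp/\hat v_1$. These have length at least $1$ and differ by at most $0.03s_i$. The claim follows.

{\em Choosing the scale.} For $1\le i\le I$, let $e_i=\P(|w_i\cdot x|\le1000s_i,\ h_{w_i}\ne y_O)$. Estimate $e_i$ to within $s_i$ using $O(\ln(I/\delta))$ labeled examples from this band. Call $i$ {\em good} if the estimate is at most $3s_i$ and, when $i\ge2$, $\angle(w_i,w_{i-1})\le3s_i$. Let $j\in\{0,\dots,I\}$ be largest such that $1,\dots,j$ are all good. Return $w=w_j$ and $s=100s_j\ge50\epsilon$.

If $\nu\le cs_i$, then $i$ is good, by the claim and because $e_i\le\nu+s_i/\pi\le2s_i$. So either $j=I$ or $\nu>cs_{j+1}$, and in both cases $s=O(\nu+\epsilon)$.

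We show by induction that $\theta=\angle(w_i,w^*)\le100s_i$ for all $i\le j$. This is trivial for $i\le1$. For larger $i$, goodness and the induction hypothesis give $\theta\le203s_i$. Suppose that $\theta>100s_i$. By Fact~\ref{fact:geom} with $\rho=4$,
\[
\P(h_{w_i}\ne h^*,\ h_{w_i}\ne y_O)\le e_i+e^{-8}\theta/\pi\le4s_i+e^{-8}\theta/\pi<\theta/(2\pi).
\]
So $h_{w_i}$ is wrong on less than half of the region where it differs from $h^*$. This contradicts the optimality of $h^*$.
\end{proof}

\subsection{Putting It Together}

\begin{proof}[Proof of Theorem~\ref{thm:reduce}]
Take $V$ from Lemma~\ref{lem:reduce}. Let $V^+=V\oplus V'$, where $V'$ is any subspace of $V^\perp$ of dimension $\min(r,\dim V^\perp)$. Suppose $g\in\calG$ depends on the subspace $E$. Choose an orthogonal map $Q$ that fixes $V$ pointwise and sends the projection of $E$ on $V^\perp$ into $V'$. Then $g'(\xi,x)=g(\xi,Q^{-1}x)$ belongs to $\calG$, depends only on $QE\subseteq V^+$, and has $\E_Vg'=\E_Vg$. Lemma~\ref{lem:reduce} gives $|\ip f{g-g'}|\le2\epsilon$. The theorem follows because $\err(g)=(1-\ip fg)/2$.
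\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:cons} and~\ref{thm:labels}]
Give each of the five subroutine calls failure probability $\delta/5$, and suppose that all succeed. By Lemma~\ref{lem:local}, $b=U(B)$ satisfies
\begin{equation}\label{eq:band}
\epsilon\le b=O\big(\epsilon\kappa\sqrt{\ln2\kappa}\big),\qquad\text{so}\qquad16\le1/\epsilon'=O\big(\kappa\sqrt{\ln2\kappa}\big).
\end{equation}

{\em Error.} By Fact~\ref{fact:geom}, $\P(h_w\ne h^*,x\notin B)\le\epsilon/\pi$. The mean losses in line 5 are $(1\mp f)/2$. By Lemma~\ref{lem:reduce} they satisfy the hypothesis of Lemma~\ref{lem:select}, whatever $W$ is. Apply that lemma to the two sides of $h^*$. Conditioned on $B$, the error of $\hat h$ exceeds that of $h^*$ by at most $8\epsilon'$. Hence $\err(\hat h)\le\nu+8b\epsilon'+\epsilon/\pi\le\nu+\epsilon$.

{\em Cost.} Every subroutine runs in polynomial time. Line 1 uses $\tilde O(d)$ oracle queries. By Lemma~\ref{lem:reduce} and~\eqref{eq:band}, both calls of Algorithm~\ref{alg:select} work in dimension $\poly(K+\kappa+\ln\frac1\delta)$, so their queries are covered by the additive term.

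If $K=0$, line 4 uses $O(d/\epsilon'^2)=\tilde O(d\kappa^2)$ oracle queries. Otherwise it uses $\tilde O(d\mu'/\epsilon'^2+d/\epsilon')$, where $\mu'$ is the error of $W$ conditioned on $B$. If $K=1$, then $\mu'\le\min(\mu_W/b,1)$, and item 2 follows from~\eqref{eq:band}.

If $K\ge2$, let $\alpha=(\epsilon'^2/K)^{1/3}$. Conditioning on $B$ multiplies each probability in~\eqref{eq:mu} by at most $1/b$. So Lemma~\ref{lem:select} gives $\mu'\le\min(\mu/b,1)+4K\alpha$. The reduction in line 3 uses $O(d/\alpha^2)$ oracle queries, since one oracle label serves all $K$ outputs. The two reductions therefore cost
\[
\tilde O\Big(\frac{d\min(\mu/b,1)}{\epsilon'^2}+\frac{dK\alpha}{\epsilon'^2}+\frac d{\alpha^2}+\frac d{\epsilon'}\Big)
=\tilde O\Big(\frac{d\kappa\min(\mu,\nu)}\epsilon+dK^{2/3}\kappa^{4/3}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:more}]
(1) Run lines 4 and 5 of Algorithm~\ref{alg:main} with $B=\R^d$ and $\epsilon'=\epsilon/8$. Lemma~\ref{lem:select} already competes with affine halfspaces. The instances in item 1 of Theorem~\ref{thm:lower} have a Bayes classifier in $\calH$, so that lower bound applies here too.

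(2) Replace lines 4 and 5 by Theorem~\ref{thm:reduce} on the band. This leaves homogeneous halfspaces in $n\le\min(d,\kappa^2\polylog(\kappa/\delta))$ variables. We estimate all their conditional errors to within $2\epsilon'$. Without a weak labeler, $\tilde O(n/\epsilon'^2)$ random labeled examples suffice. With one, use the identity
\[
\P(h\ne y_O)=\P(h\ne y_W)+\P(y_O\ne y_W,\,h=y_W)-\P(y_O\ne y_W,\,h=y_O).
\]
The first term needs only weak labels. The other two range over families of events with VC dimension at most $n$ and probability at most $\mu'$. By the normalized VC inequality, $m'$ examples estimate them uniformly to within $\tilde O(\sqrt{n\mu'/m'}+n/m')$. So $\tilde O(n\mu'/\epsilon'^2+n/\epsilon')$ oracle labels suffice. A pilot sample of size $\tilde O(1/\epsilon')$ determines $\mu'+\epsilon'$ up to a constant factor, which fixes the sample size.

Minimize the estimate by enumerating the linear dichotomies of the sample. This takes time $2^{\kappa^2\polylog(\kappa/\delta)}$. The conditional excess error is at most $5\epsilon'$, and we conclude as in the previous proof.

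(3) Apply Theorem~\ref{thm:reduce} with $\Gamma=2r$ and accuracy $\epsilon/2$. In the remaining $n\le\min(d,\tilde O(r/\epsilon^2))$ dimensions, the class has VC dimension $\tilde O(nr)$. Minimize the empirical error on $m'=\tilde O(nr/\epsilon^2)$ random examples by enumerating $m'^{O(nr)}$ candidates.
\end{proof}

\section{Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mathcal A$ be a set of $e^{cd}$ unit vectors orthogonal to $e_1$, at pairwise distance at least $1$. Draw $v$ uniformly from $\mathcal A$. Suppose each oracle answer has KL divergence at most $\eta$ from a reference law that does not depend on $v$. By the chain rule and Fano's inequality, identifying $v$ with probability $0.6$ requires $Q\ge cd/\eta$.

(1) Let the oracle's label have mean $8\epsilon h_v(x)$. Then $\err(h)-\nu=8\epsilon\,\P(h\ne h_v)$, so a successful output is within distance $1/8$ of $h_v$. Distinct $h_v$ are at distance at least $1/3$, so the output identifies $v$. Against a fair coin, $\eta\le64\epsilon^2$.

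(2) Choose $\beta$ so that $B=\{|x_1|\le\beta\}$ has mass $\bar\nu$; then $\bar\nu\le\beta\le1.4\bar\nu$. Put
\[
\rho=\sqrt{2\ln(\bar\nu/\epsilon)},\qquad\theta=\beta/\rho,\qquad p=\frac{\bar\mu}{2\bar\nu},\qquad\Delta=\frac{16\epsilon}\theta.
\]
For large $C$, the hypotheses give $\theta\ge60\epsilon$ and $\Delta\le p/2$. Let $g_v\in\calH$ have normal $e_1\cos\theta+v\sin\theta$. By Fact~\ref{fact:geom}, $\P(g_v\ne h_{e_1},x\notin B)\le\epsilon$. For $v\ne v'$, it follows that
\begin{equation}\label{eq:sep}
\P(g_v\ne g_{v'},\,x\in B)\ge(\sin\theta)/\pi-2\epsilon\ge\theta/4.
\end{equation}

Partition $B$ into finitely many cells of mass at most $\zeta$, and let $\sigma(x)$ be an independent random sign on each cell. Outside $B$, both labelers answer $h_{e_1}(x)$. Inside $B$, the weak labeler answers $\sigma(x)$, and the oracle flips $\sigma(x)$ with probability $p-\Delta\sigma(x)g_v(x)$. Every such instance has $\nu\le\err(h_{e_1})\le\bar\nu$ and $\mu_W\le1.5p\bar\nu\le\bar\mu$.

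On $B$ the oracle's label has mean $(1-2p)\sigma+2\Delta g_v$. So every classifier $h$ satisfies
\[
\err(h)-\err(g_v)\ge2\Delta\,\P(h\ne g_v,\,x\in B)-\epsilon-\big|\E[\sigma(h-g_v)\one_B]\big|.
\]
Let $T$ bound the learner's total number of queries. Given $v$ and the learner's transcript, the signs of unqueried cells are independent and uniform. For the output $\hat h$, the last term therefore has expectation at most $2T\zeta+2\sqrt\zeta$. Take $\zeta$ so small that this term is at most $\epsilon$ with probability $0.99$.

With probability at least $0.6$, we then have $\P(\hat h\ne g_v,x\in B)\le3\epsilon/(2\Delta)<\theta/8$. By~\eqref{eq:sep}, this identifies $v$. Given $\sigma$, weak queries carry no information about $v$. Against flipping with probability $p$, an oracle answer has $\eta\le2\Delta^2/p$. Hence
\[
Q=\Omega(dp/\Delta^2)=\Omega\big(d\bar\nu\bar\mu/(\epsilon\rho)^2\big).\qedhere
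\]
\end{proof}

\section{Evidence for an Additive Term}\label{sec:lowdeg}

This section is not used elsewhere. It concerns only non-adaptive queries and low-degree tests~\cite{KWB19}, and it is not a lower bound for all efficient learners.

Fix an odd $k\ge3$ and $a\in(0,1)$, and let $\gamma\to0$. Put $n=\lceil\gamma^{-6/k}\rceil$ and $d=kn$. Split $x$ into blocks $x_1,\dots,x_k\in\R^n$, and let $\phi(x)=\bigotimes_ix_i/|x_i|$. The oracle answers the sign of the {\em score} $\ip T{\phi(x)}$. In the null case, $T=Z$ is a standard Gaussian tensor. In the planted case, $T=Z+\gamma\mathbf w$, where $\mathbf w=w_1\otimes\dots\otimes w_k$ and $w$ is uniform on $\{\pm1\}^d$.

\begin{proposition}
For each $\gamma$, fix any set of $Q\le\gamma^{-4+a}$ query points.
\begin{enumerate}
\item In the planted case, $\nu\le1/2-\Omega_k(\gamma)$ with probability $1-o(1)$.
\item In the null case, any classifier computed from the $Q$ scores has error at least $1/2-o(\gamma)$ with probability $1-o(1)$.
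\item The likelihood ratio of the scores, projected on polynomials of degree at most $L=\gamma^{-a/(4k)}$, has norm $1+o(1)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $P$ project on the span of the $Q$ tensors $\phi(x)$. The scores are linearly equivalent to $PT$. We use $\E\,\phi\phi^\top=n^{-k}I$. We also use that two $\pm1$-valued functions of jointly Gaussian variables have covariance at most the absolute correlation of those variables (Gebelein's inequality).

(1) Fix $w$ and let $s(x)=\ip{\mathbf w}{\phi(x)}$, whose moments are bounded uniformly in $n$. Averaged over $Z$, the label is $\sqrt{2/\pi}\,\gamma s+O(\gamma^3|s|^3)$. As $n\to\infty$, $\E[s(x)\sign(w\cdot x)]$ tends to $\E[z_1\cdots z_k\,\sign(z_1+\dots+z_k)]$ for independent standard Gaussians $z_i$. This is a positive multiple of the $k$th Hermite coefficient of the sign function, which is nonzero for odd $k$. The correlation between the oracle and $\sign(w\cdot x)$ has variance at most $\E|\ip{\phi(x)}{\phi(x')}|\le n^{-k/2}\le\gamma^3$ over $Z$. Apply Chebyshev's inequality, and take $w$ or $-w$ as the normal.

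(2) Condition on $PZ$. Outside a set of $x$ of mass at most $2Q/n^k$, we have $|P\phi(x)|^2\le1/2$. For such points, the label has conditional mean at most $2|\ip{PZ}{\phi(x)}|$ in absolute value. Two such labels have conditional covariance at most $2|\ip{(I-P)\phi(x)}{\phi(x')}|$. So the correlation between the output and the oracle has second moment $O(Q/n^k+n^{-k/2})=o(\gamma^2)$.

(3) By the formula for additive Gaussian models~\cite{KWB19}, the squared norm is $\sum_{i\le L}\E X^i/i!$. Here $X=\gamma^2\ip{P\mathbf w}{\mathbf w'}$ and $\mathbf w'$ is an independent copy of $\mathbf w$. We have $\E X^2\le\gamma^4Q\le\gamma^a$. Since $X$ has degree $2k$ in independent signs, hypercontractivity gives $\|X\|_i\le i^k\|X\|_2$. The sum is therefore at most $\exp(L^k\gamma^{a/2})=\exp(\gamma^{a/4})$.
\end{proof}

By items 1 and 2, a non-adaptive learner with excess error $\epsilon=c_k\gamma$, followed by validation, would distinguish the two cases. By item 3, low-degree tests cannot do so with $\gamma^{-4+a}$ queries. Yet $d/\epsilon^2=O_k(\epsilon^{-2-6/k})$.

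\end{document}
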